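# The SAAG-II Convergence Bound: a Short Proof, its Limits and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Chauhan, Dahiya and Sharma (2017) bound the expected error of SAAG-II, a mini-batch block-coordinate method, on strongly convex problems with bounded mini-batch gradients. This paper derives their bound from a single inequality, without analysing the update rule or the sampling. As printed, their theorem bounds the gradients on the whole space, and it is true only because no strongly convex objective meets that condition. If the gradients are bounded only at points the method can reach, the same inequality proves the bound for the step size $\alpha=1/L$, and for all $\alpha\ge 2/(3L)$ with nonnegative contraction factor. In this second reading the bound has a counterexample for every $L\alpha<2/3$. Reversing one sign repairs it whenever the contraction factor is nonnegative, provided the mini-batch losses are $L$-smooth, mini-batches are drawn with replacement and blocks are visited in random order.

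**Keywords:** Stochastic gradient, block coordinate update, biased gradient estimator, strong convexity.

## 1. Introduction

Consider the Empirical Risk Minimization (ERM) problem with $l$ data points, $p$ features and differentiable losses $L_h$:

$$\min_{w\in\mathbb R^p} f(w),\qquad f(w)=\frac1l\sum_{h=1}^l L_h(w). \tag{1}$$

Throughout, $f$ is $\mu$-strongly convex with $\mu>0$, its optimal value is $p^*$, and $\Delta(w)=f(w)-p^*$. The data are split into $m=l/B$ mini-batches of size $B$, and the coordinates into $s=p/v$ blocks of size $v$. Let $F_b$ be the mean loss on mini-batch $b$, so that $f=\frac1m\sum_bF_b$. Let $\nabla_j$ denote the gradient with all entries outside block $j$ set to zero.

### 1.1. Motivation

The Stochastic Average Adjusted Gradient method SAAG-II, recalled in Section 2, solves (1) with a constant step size $\alpha>0$. Its guarantee, Theorem 1 of Chauhan et al. (2017), assumes a component-wise Lipschitz gradient with constant $L$, mini-batches sampled with replacement, blocks sampled without replacement, and

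$$\|\nabla_jF_b(w)\|\le R_0\qquad\text{for all } b,j. \tag{2}$$

With the notation

$$\rho=1-\frac{2v\alpha\mu}{p},\qquad D=\frac{pR_0^2}{2v\mu},\qquad \beta=1-\frac Bl=1-\frac1m,$$

its conclusion (their eq. (16)) is

$$\mathbb E\,\Delta(w^k)\le\rho^k\Delta(w^0)+D\left(L\alpha\Big(3+\frac2{m^2}\Big)-\beta\right). \tag{3}$$

Two features of (3) guide this paper. First, strong convexity alone gives $\Delta(w)\le D$ wherever (2) holds, which leads to a very short proof. Second, for $m>1$ the additive term is negative when $\alpha$ is small, so the scope of (2) needs care.

### 1.2. Two Readings of the Gradient Bound

- **(G)** Eq. (2) holds for every $w\in\mathbb R^p$. This is the printed hypothesis.
- **(T)** Eq. (2) holds at every point the method can reach from $w^0$, including $w^0$ and all inner iterates. This hypothesis is weaker, and regularized logistic regression satisfies it (Section 4).

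The phrase "component-wise Lipschitz" may refer either to the component losses or to the coordinate blocks. In both cases $L\ge\mu$, which is all that Theorem 1 below uses. The counterexample satisfies both versions, and a corrected bound is given for each.

### 1.3. Brief Literature Review

The original proof is in the supplementary material of Chauhan et al. (2017). I did not have access to it, so no line-by-line comparison is attempted. Chauhan et al. (2019) compute the mean of the SAAG-II direction and analyse a variant, SAAG-IV, without blocks.

The inequality $2\mu\Delta\le\|\nabla f\|^2$ goes back to Polyak (1963). Nguyen et al. (2018) use it to show that globally bounded stochastic gradients contradict strong convexity, and Theorem 1(a) is their argument applied to (2). The corrected bounds follow the pattern of Karimi et al. (2016), who combine Polyak's inequality with the descent lemma for stochastic and coordinate methods. Ajalloeian and Stich (2020) treat biased gradients in the same way. Treating the reuse of one mini-batch across blocks as a bias of order $\alpha$ is an idea of Xu and Yin (2015). I know of no earlier statement of the counterexample or of the corrected SAAG-II bounds.

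### 1.4. Contributions

- The printed theorem is proved in full, and the proof shows that it is vacuous. Under (T), the same argument gives (3) on every run for $\alpha=1/L$, the constant step used in the original experiments, and for $L\alpha\ge2/3$ with $\rho\ge0$ (Theorem 1).
- Under (T), eq. (3) has a counterexample for each $L\alpha<2/3$. Hence no proof can cover all step sizes in this reading (Theorem 2).
- Under (T) and $\rho\ge0$, eq. (3) holds with $+\beta$ in place of $-\beta$, in each of two specified settings of smoothness and sampling (Theorem 3 and Proposition 4). The coefficient $+1$ of $\beta$ cannot be replaced by a smaller constant.

## 2. The SAAG-II Method

Epoch $k$ sets the snapshot $w=w^{k-1}$, starts from $u=w$, performs $m$ *sweeps* and returns $w^k=u$. A sweep selects a mini-batch $b$ and visits each block $j$ once. At each visit it applies $u\leftarrow u-\alpha d$, where, by eq. (11) of Chauhan et al. (2017),

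$$d=\nabla_jF_b(u)-\frac1m\nabla_jF_b(w)+\nabla_jf(w)=\nabla_jF_b(u)+\frac1m\sum_{c\ne b}\nabla_jF_c(w). \tag{4}$$

Under (T), the second expression gives

$$\|d\|\le(1+\beta)R_0. \tag{5}$$

## 3. Analysis

The first result is the theorem of Chauhan et al. (2017), together with the part of it that survives under (T). It holds for any sampling of mini-batches and blocks.

**Theorem 1.** *Suppose $f$ is $\mu$-strongly convex and $L\ge\mu$.*

*(a) Hypothesis (G) implies (3), vacuously: no such $f$ satisfies (G).*

*(b) Under (T), eq. (3) holds on every run, without the expectation, if $\alpha=1/L$, or if $L\alpha\ge2/3$ and $\rho\ge0$.*

Part (b) holds because the right side of (3) is then at least $D$, so it does not show that the method makes progress. The next result shows that $2/3$ is the best threshold valid for all $m$.

**Theorem 2.** *Suppose $s\ge1$, $0<\alpha<1$ and $\lambda<1-3\alpha$. There is a problem with $s$ blocks and identical quadratic losses, with $L=\mu=1$ and satisfying (T), on which (3) with $\lambda\beta$ in place of $-\beta$ fails for some $k$, on every run.*

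Taking $\lambda=-1$ refutes (3) for every $\alpha<2/3$, and $\rho>0$ in these examples when $s\ge2$. Taking $\alpha$ small rules out every constant $\lambda<1$. The value $\lambda=1$ works.

**Theorem 3.** *Suppose $f$ is $\mu$-strongly convex, (T) holds and every $\nabla F_b$ is $L$-Lipschitz. Suppose each sweep draws a uniform mini-batch and a uniform order of the blocks, independently of each other and of the past. If $(m+2)L\alpha\le1$, then*

$$\mathbb E\,\Delta(w^k)\le\big(1-2(1+\beta)\alpha\mu\big)^{mk}\Delta(w^0)+(m+2)L\alpha D. \tag{6}$$

*For every $\alpha$ with $\rho\ge0$,*

$$\mathbb E\,\Delta(w^k)\le\rho^k\Delta(w^0)+D(3L\alpha+\beta). \tag{7}$$

Eq. (6) gives linear convergence up to an error proportional to $\alpha R_0^2$. Eq. (7) implies (3) with the sign of $\beta$ reversed, and for $m=1$ it implies (3) as printed.

If smoothness is known only within blocks, the same correction holds when every update is sampled afresh. For $s=1$ this sampling coincides with that of Theorem 3, so Theorem 2 applies to it too.

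**Proposition 4.** *Suppose $f$ is $\mu$-strongly convex, (T) holds, $\rho\ge0$, and $f(u+h)\le f(u)+\langle\nabla f(u),h\rangle+\frac L2\|h\|^2$ whenever $h$ is supported in one block. Suppose each of the $ms$ updates in an epoch draws its own mini-batch and block, uniformly and independently. Then (7) holds with $2L\alpha$ in place of $3L\alpha$.*

Complete proofs are in Appendix A.

## 4. Examples

**(i) A numerical counterexample.** Take $p=2$, $v=B=1$, $l=100$, $L_h(w)=\frac12\|w\|^2$, $w^0=(1,1)$ and $\alpha=1/2$. By Appendix A.2, $R_0=1$ and

$$\Delta(w^2)=(0.99-1.99\cdot2^{-100})^4>0.96.$$

The right side of (3) is $0.25+1.5001-0.99=0.7601$.

**(ii) Logistic regression satisfies (T).** Let $L_h(w)=\log(1+e^{-y_hw^Tx_h})+\frac C2\|w\|^2$ with $y_h=\pm1$, $C>0$ and $\alpha C\le1$. Put $X=\max_h\|x_h\|$ and $M=\max\{\|w^0\|,\,2mX/C\}$.

By (4), an update replaces the block $u_j$ by $(1-\alpha C)u_j-\alpha\beta Cw_j-\alpha\xi$ with $\|\xi\|\le2X$. If all blocks of $u$ and $w$ have norm at most $M$, the new block has norm at most $(1-\alpha C/m)M+2\alpha X\le M$. By induction, (T) holds with $R_0=X+CM$, which does not depend on $\alpha$.

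## 5. Conclusion and Future Scope

The printed SAAG-II theorem follows from one inequality, which also shows that its hypotheses cannot be met. With gradients bounded only along the trajectory, the stated bound holds for $\alpha=1/L$, and for $L\alpha\ge2/3$ with $\rho\ge0$. It can fail at every smaller value of $L\alpha$, and Theorem 3 and Proposition 4 replace it under their respective assumptions. The exact range of validity of (3) for fixed $m>1$ is not determined here, and the corrected bounds do not cover mini-batches drawn without replacement.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Minimizing both sides of $f(y)\ge f(w)+\langle\nabla f(w),y-w\rangle+\frac\mu2\|y-w\|^2$ over $y$ gives $2\mu\Delta(w)\le\|\nabla f(w)\|^2$. Each $\nabla_jf$ is the average of the $\nabla_jF_b$. Hence, wherever (2) holds,

$$\Delta(w)\le\frac1{2\mu}\sum_{j=1}^s\|\nabla_jf(w)\|^2\le\frac{sR_0^2}{2\mu}=D. \tag{8}$$

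(a) Under (G), eq. (8) bounds $f$ above on all of $\mathbb R^p$, which contradicts strong convexity.

(b) By (8), it suffices to show that the right side of (3) is at least $D$. That side is at least $\rho^k\Delta(w^0)+(3L\alpha-1)D$. If $L\alpha\ge2/3$ and $\rho\ge0$, this is at least $D$. If $\alpha=1/L$, then $|\rho|\le1$, so it is at least $2D-\Delta(w^0)\ge D$. ∎

### A.2. Proof of Theorem 2

Take $p=s$, $v=B=1$, $l=m$, $L_h(w)=\frac12\|w\|^2$ and $w^0=(1,\dots,1)$. Whatever the mini-batch and the block order, a sweep maps $u$ to $(1-\alpha)u-\alpha\beta w$. After $i$ sweeps of an epoch,

$$u=\gamma_iw,\qquad \gamma_i=(1+\beta)(1-\alpha)^i-\beta\in[-1,1].$$

Every coordinate therefore stays in $[-1,1]$, so (T) holds with $R_0=1$. Moreover $D=\Delta(w^0)=s/2$ and $\Delta(w^k)=\gamma_m^{2k}D$. The inequality to be refuted becomes

$$\gamma_m^{2k}\le\rho^k+\alpha\Big(3+\frac2{m^2}\Big)+\lambda\beta.$$

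Since $\rho=1-2\alpha/s\in(-1,1)$, we can fix $k$ with $\rho^k+3\alpha+\lambda<1$. As $m\to\infty$, we have $\beta\to1$ and $\gamma_m\to-1$. The left side tends to $1$ and the right side to a smaller number, so the inequality fails for large $m$. ∎

### A.3. Proof of Theorem 3

Put $\eta=(1+\beta)\alpha$ and $R=\sqrt s\,R_0$. The updates in a sweep lie in different blocks, so by (5) a sweep, or any part of one, moves the iterate by at most $\eta R$.

Condition on the past at the start of a sweep that leads from $u$ to $u^+$ with snapshot $w$. Then $\|u-w\|\le(m-1)\eta R$. Let $j_t$ be the $t$-th block visited, let $u_t$ be the iterate just before that visit, and put

$$e_t=\nabla_{j_t}F_b(u_t)-\nabla_{j_t}F_b(u).$$

Given $b,j_1,\dots,j_{t-1}$, the vector $\nabla F_b(u_t)-\nabla F_b(u)$ is fixed and has norm at most $L\eta R$, while $j_t$ is uniform among $s-t+1$ blocks. Thus $\mathbb E\|e_t\|^2\le(L\eta R)^2/(s-t+1)$, and

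$$\sum_{t=1}^s\mathbb E\|e_t\|\le L\eta R\sum_{r=1}^s r^{-1/2}\le2\sqrt s\,L\eta R.$$

Summing (4) over the sweep and taking expectations gives

$$\mathbb E[u^+-u]=-\eta\nabla f(u)-\alpha\beta\big(\nabla f(w)-\nabla f(u)\big)-\alpha\sum_t\mathbb E\,e_t.$$

We have $\|\nabla f(u)\|\le R$. Since $e_t$ lies in one block, we also have $|\langle\nabla f(u),e_t\rangle|\le R_0\|e_t\|$. The descent lemma $f(u^+)\le f(u)+\langle\nabla f(u),u^+-u\rangle+\frac L2\|u^+-u\|^2$ now yields

$$\begin{aligned}\mathbb Ef(u^+)&\le f(u)-\eta\|\nabla f(u)\|^2+L\alpha\eta R^2\Big(\beta(m-1)+2+\frac{1+\beta}2\Big)\\&\le f(u)-\eta\|\nabla f(u)\|^2+(m+2)L\alpha\eta R^2.\end{aligned}$$

Put $q=2\mu\eta$. Using $\|\nabla f\|^2\ge2\mu\Delta$ and $R^2=2\mu D$, we obtain

$$\mathbb E\,\Delta(u^+)\le(1-q)\Delta(u)+q\,(m+2)L\alpha D.$$

If $(m+2)L\alpha\le1$, then $q\le(4-2/m)L\alpha\le(m+2)L\alpha\le1$. Iterating over $mk$ sweeps proves (6).

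For (7), use (6) together with $(1-q)^m\le1-q\le\rho$ when $(m+2)L\alpha\le1$, and use (8) otherwise. In both cases

$$\mathbb E\,\Delta(w^k)\le\rho^k\Delta(w^0)+D\min\{1,(m+2)L\alpha\}.$$

The minimum is at most the weighted average $\beta\cdot1+\frac1m(m+2)L\alpha$, which is at most $\beta+3L\alpha$. ∎

### A.4. Proof of Proposition 4

For one update $u^+=u-\alpha d$, conditionally on the past, eq. (4) gives $\mathbb E\,d=(\nabla f(u)+\beta\nabla f(w))/s$. Also $\|d\|\le2R_0$ and $|\langle\nabla f(u),\nabla f(w)\rangle|\le sR_0^2$. Therefore

$$\begin{aligned}\mathbb E\,\Delta(u^+)&\le\Delta(u)-\frac\alpha s\|\nabla f(u)\|^2+\alpha\beta R_0^2+2L\alpha^2R_0^2\\&\le\rho\,\Delta(u)+(1-\rho)D(\beta+2L\alpha),\end{aligned}$$

where the last step uses $\|\nabla f\|^2\ge2\mu\Delta$ and $\alpha R_0^2=(1-\rho)D$. Iterating over $msk$ updates and using $\rho^{msk}\le\rho^k$ completes the proof. ∎
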